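# Backward Stable Square-Root Kalman Filtering at Any Rank and Horizon via Graded Gramian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square-root Kalman filters are used for their resistance to rounding errors, but the available error bounds deteriorate on the degenerate models that motivate them. We construct a filter that is backward stable on every model. Its floating-point means, covariance factors and likelihood terms are *exactly* those of one nearby state-space model, at all times simultaneously. The perturbation is the unit roundoff times a polynomial in the dimension. It does not depend on the horizon, on ranks or on condition numbers, and it adds no noise sources. In doubled precision, the filter also yields backward stable directional derivatives of the likelihood. Finally, we prove that no filter storing an unpivoted Cholesky or UD factor is backward stable in this sense: such a factor can lose almost half of the working digits in a single step.

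## I. Introduction

Let a state $x_t\in\mathbb R^{d_x}$ and an observation $y_t\in\mathbb R^{d_y}$ follow the linear Gaussian state-space model

$$
x_t=A_tx_{t-1}+c_t+G_tw_t,\qquad y_t=B_tx_t+H_tv_t,\qquad 1\le t\le T, \tag{1}
$$

where $w_t,v_t$ are independent standard Gaussian vectors. We set $x_0=0$, so that $(c_1,G_1)$ encodes the prior. All matrices may have any rank. We write $\theta$ for the coefficients together with the observed values, and $\mathcal L(\theta)$ for the log-marginal likelihood. The Kalman filter [1] computes $\mathcal L$ and the filtering distributions, and its square-root forms [2], [3] do so through factors of the covariances.

Corenflos [4] differentiates such filters at rank-deficient inputs, using the fact that a factor $M$ matters only through its Gramian $MM^\top$. That analysis is in exact arithmetic. On a computer, robustness raises a question that precedes differentiation: *are the computed quantities the exact output of any model close to the given one?* This property is strong backward stability in the sense of Bunch [5].

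The normwise stability of the QR decomposition does not settle the question. Take $A=I$, $G=0$ and a covariance factor $\operatorname{diag}(1,\sigma)$. An error in $\sigma$ of the size of the unit roundoff $u$ is small in norm, but explaining it requires a change of $u/\sigma$ in $A$. Under contracting noise-free dynamics, $\sigma$ is exponentially small in time.

Verhaegen and Van Dooren [6] bound the propagation of rounding errors in terms of the closed-loop dynamics and the conditioning of the model. Slock [7] interprets rounding errors as perturbations of the data, but to our knowledge no bound on these perturbations is known that is uniform over models. Orthogonal least-squares methods [8], [9] need invertible noise covariances. For SVD-based filters [10], filters with singular observation noise [11] and differentiated filters [12], the evidence of robustness is mainly experimental.

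We apply the principle of [4] to rounding errors: a backward error only has to reproduce the Gramian. This leaves enough freedom to turn every error into a change of state coordinates close to the identity, or into a small relative change of a column. Both can be absorbed into the model at the step where they occur. We obtain:

1. an $O(d^3)$ replacement for triangularization, with columnwise backward error polynomial in the dimension $d$ (Section III-B);
2. a filter that is exact for a model within $Cd^Cu$ of the given one, uniformly over horizons and models (Theorem 1);
3. backward stable directional derivatives, and a logarithmic bound on the precision needed for most perturbations of any model (Section IV);
4. a lower bound of $u^\beta$, for every $\beta>1/2$, on the backward error of filters that store an unpivoted triangular factor (Theorem 2).

Several ingredients are classical. Separating scales from a well-conditioned basis is the idea behind rank-revealing decompositions [13] and graded decompositions of matrix products [14]. Our compression ends with a step modelled on the QLP decomposition [15], and our scalar update is Bierman's [3] in a particular order. The closest precedent for item 1 is the row-wise stability of pivoted Householder QR [16], [17], whose worst-case bound is exponential in the dimension.

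## II. Square-Root Filtering with Graded Factors

We use binary floating-point arithmetic with unit roundoff $u$, without underflow or overflow. Let $d\ge2$ bound the number of rows and columns of $[A_t\ G_t]$ and of $[B_t\ H_t]$.

The symbol $\varepsilon$ stands for $Cd^Cu$, where $C$ is an absolute constant that may change between occurrences. We assume $u\le(C_0d)^{-C_0}$ for a sufficiently large absolute constant $C_0$. Unmarked norms are Euclidean or spectral, and a matrix is $O(a)$ if its Frobenius norm is. We write

$$
M'\approx M\quad\text{if}\quad\|(M'-M)e_j\|\le\varepsilon\|Me_j\|\ \text{ for every column }j .
$$

We use the following standard facts [18, Chs. 3, 10, 19], [19, Chs. 5, 8].

- Matrix products satisfy $|\mathrm{fl}(AB)-AB|\le\varepsilon|A||B|$ entrywise. Short expressions made of products, quotients, square roots and sums of $O(d)$ nonnegative terms have relative error at most $\varepsilon$.
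- Applying at most $d$ Householder reflectors on the left of $K$ returns $Q^\top K'$, where $K'\approx K$ and $Q$ is exactly orthogonal and depends only on the reflectors. This includes columns being triangularized, whose annihilated entries are set to zero. On the right, the same holds for rows.
- Cholesky factorization of a well-conditioned positive definite matrix, and solution of a linear system by QR, have normwise relative backward error at most $\varepsilon$.
- The computed singular values of $K$ are exact for a matrix within $\varepsilon\|K\|$ of $K$. The computed singular vectors are within $\varepsilon$ of exact ones of that matrix. As is customary, the thin SVD of a $k\times d$ matrix is counted as $O(k^2d)$ operations.

**Definition 1 (Graded factor).** A graded factor is a pair $(X,D)$ of square floating-point matrices, where $X$ has singular values in $[1/2,2]$ and $D$ is diagonal and nonnegative. It represents the covariance $XD^2X^\top$.

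Section III-B constructs a *compression operator* $\mathcal C$ that maps $M$ to a graded factor with $XD^2X^\top=M'M'^\top$ for some $M'\approx M$. The filter stores a mean $m$ and a graded factor, initially $m=0$, $X=I$, $D=0$. We omit time indices.

**Predict step.** Set

$$
m\leftarrow Am+c,\qquad (X,D)\leftarrow\mathcal C\big([\,(AX)D\quad G\,]\big). \tag{2}
$$

**Update step.** Compute $(X_H,D_H)=\mathcal C(H)$, and solve $X_H\tilde B=B$ and $X_H\tilde y=y$. This gives $d_y$ scalar observations. Each consists of a row $b^\top$ of $\tilde B$, a diagonal entry $h$ of $D_H$ and an entry $z$ of $\tilde y$. They are processed in turn.

Put $n=d_x$ and $f=X^\top b$. Permute the columns of $X$, the entries of $D=\operatorname{diag}(\sigma_i)$ and those of $f$ together, so that

$$
|f_1|\ge\dots\ge|f_n|. \tag{3}
$$

With $\alpha_0=h^2$, define a diagonal matrix $\check D=\operatorname{diag}(\check\sigma_i)$ and a unit upper-triangular matrix $W$ by

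$$
\alpha_i=\alpha_{i-1}+\sigma_i^2f_i^2,\qquad
\check\sigma_i=\sigma_i\sqrt{\alpha_{i-1}/\alpha_i},\qquad
W_{ik}=-\frac{\sigma_i^2f_if_k}{\alpha_{k-1}}\quad(i<k). \tag{4}
$$

Here $\check\sigma_i=\sigma_i$ if $\alpha_i=0$, and $W_{ik}=0$ if $\alpha_{k-1}=0$. The filter stops if $\alpha_n=0$. Otherwise it sets

$$
\nu=z-b^\top m,\qquad m\leftarrow m+X(D^2f\,\nu/\alpha_n),\qquad (X,D)\leftarrow\mathcal C\big((XW)\check D\big). \tag{5}
$$

Let $(m_t,X_t,D_t)$ be the values stored at the end of step $t$. Let $\hat\nu_{tj}$ and $\hat\alpha_{tj}$ be the computed $\nu$ and $\alpha_n$ for its $j$th scalar observation. The likelihood is $\hat{\mathcal L}=\sum_t\ell_t$, where

$$
\ell_t=-\ln|\det X_{H,t}|-\frac12\sum_j\Big[\ln(2\pi\hat\alpha_{tj})+\hat\nu_{tj}^2/\hat\alpha_{tj}\Big]. \tag{6}
$$

Throughout, $\ell_t$ is the exact value of this expression in the stored numbers. Evaluating it adds an error of at most $\varepsilon\big(1+\sum_j(|\ln\hat\alpha_{tj}|+\hat\nu_{tj}^2/\hat\alpha_{tj})\big)$, which does not enter the recursion.

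## III. Backward Stability via Gramians

### A. Rounding Errors as Congruences

The first lemma is a finite version of the triangular solution of the Gramian differential identity used in [4].

**Lemma 1 (Triangular correction).**

(a) If $E$ is symmetric and $\|E\|_F\le1/4$, then $I+E=(I+F)(I+F)^\top$ with $F$ lower-triangular and $\|F\|_F\le\|E\|_F$.

(b) Let $D=\operatorname{diag}(\sigma_i)$ be positive definite, with $\sigma_i\le2\sigma_j$ for $i>j$. Let $S_0,S_1$ be symmetric, with $\|S_0-I\|\le1/2$ and $\delta=\|S_1-S_0\|_F\le1/8$. Then $DS_1D=g\,DS_0D\,g^\top$ for some $g$ with $\|g-I\|\le8\delta$.

*Proof.* (a) For symmetric $S$, put $\Phi(S)=\operatorname{tril}(S)-\frac12\operatorname{diag}(S)$. Then $\Phi(S)+\Phi(S)^\top=S$ and $\|\Phi(S)\|_F\le\|S\|_F/\sqrt2$. With $a=\|E\|_F$ we have $(a+a^2)/\sqrt2\le a$. Hence $F\mapsto\Phi(E-FF^\top)$ maps the lower-triangular matrices with $\|F\|_F\le a$ into themselves. Brouwer's theorem gives a fixed point, which is the required $F$.

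(b) Let $S_0=LL^\top$ be the Cholesky factorization. Apply (a) to $E=L^{-1}(S_1-S_0)L^{-\top}$, for which $\|E\|_F\le2\delta$. Set

$$
g=I+D(LFL^{-1})D^{-1}.
$$

Then $gDL=DL(I+F)$, which gives the identity. The matrix $LFL^{-1}$ is lower-triangular, with Frobenius norm at most $2\sqrt3\,\delta$. Conjugation by $D$ at most doubles its entries. ∎

The bound in (b) does not involve the condition number of $D$. We also note a consequence of (a) and the uniqueness of Cholesky factors. An upper-triangular $\Xi$ with $\Xi^\top\Xi=I+O(\delta)$, for small $\delta$, is within $O(\delta)$ of a diagonal matrix of signs.

### B. Constructing the Compression Operator

The construction removes one band of singular values at a time. It mixes a column with others only after the remaining matrix has come down to that column's scale.

Fix a power of two $\tau\in[1/(2C_1d),\,1/(C_1d)]$, where $C_1$ is a sufficiently large absolute constant, chosen before $C_0$.

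**Definition 2 (Compression operator).** Start from $R=M$, with all rows and columns *active*. Let $K$ be the submatrix of active rows and columns. While $K$ has a nonzero entry, perform the following stage.

1. Let $s$ be the computed Frobenius norm of $K$. Call a column of $K$ *long* if its computed norm is at least $\tau^2s$.
2. On a copy of the long columns, run Householder QR with column pivoting, recomputing norms at each step. Stop when no remaining column has norm at least $\tau^2s$, say after $k$ steps. Compute the SVD of the $k$ resulting rows, with the pivoting undone. Retain the $a$ singular values that are at least $\tau s$, in decreasing order, and their right singular vectors $V$.
3. Compute the Householder QR decomposition of $V$. Apply its $a$ reflectors on the right to the long columns of $R$, in all rows. The first $a$ of these columns become *pivots*.
4. Triangularize the active part of the new pivots by applying $a$ reflectors to the active rows. The new pivots and the first $a$ active rows cease to be active. These rows are now *finished*, and their *scales* are the retained singular values.

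At termination, let $r$ be the number of finished rows and $D_r$ the diagonal matrix of their scales. Let $Q$ be the product of the reflectors from step 4, over all stages. Compute

$$
Y=D_r^{-1}R_{1:r,:},\qquad LL^\top=YY^\top,\qquad X=Q\operatorname{diag}(D_rLD_r^{-1},I),\qquad D=\operatorname{diag}(D_r,0),
$$

where $L$ is the Cholesky factor. Return $\mathcal C(M)=(X,D)$.

Active rows vanish in all earlier pivot columns. The unfinished rows of the final $R$ are therefore exactly zero.

**Proposition 1 (Stable compression).** For every floating-point $M$ with at most $d$ rows and columns, $\mathcal C(M)$ is a graded factor and is computed in $O(d^3)$ operations. It satisfies $XD^2X^\top=M'M'^\top$ for some $M'\approx M$.

*Proof.* **One stage.** Step 2 gives the singular values of an exact matrix $K_0=K+O(\sqrt d\,\tau^2s)$ supported on the long columns. Its leading right singular vectors are within $\varepsilon$ of $V$. Since $\|K_0\|\ge s/(2\sqrt d)>\tau s$, we have $a\ge1$.

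The first $a$ columns of the orthogonal matrix in step 3 agree with $V$, up to signs and $O(\varepsilon)$. Let $\Sigma$ hold the retained singular values, and list the new pivots first. Steps 3 and 4 turn $K$ into

$$
\begin{bmatrix}R_{11}&R_{12}\\0&K^+\end{bmatrix}
=[Q_1\ Q_2]^\top\Big([\,Q_0\Sigma\quad K_1\,]+O(\sqrt d\,\tau^2s)\Big). \tag{7}
$$

Here $[Q_1\ Q_2]$ is orthogonal, $Q_0$ has orthonormal columns, $Q_0^\top K_1=0$ and $\|K_1\|\le\tau s$.

As $\|\Sigma^{-1}\|\le1/(\tau s)$, the upper-triangular matrix $\Xi=R_{11}\Sigma^{-1}$ satisfies $Q_1\Xi=Q_0+O(\sqrt d\,\tau)$. Hence, for a diagonal sign matrix $J$,

$$
\Xi=J+O(\sqrt d\,\tau),\qquad Q_1=Q_0J+O(\sqrt d\,\tau),\qquad R_{12}=O(\sqrt d\,\tau^2s).
$$

Since $\Sigma$ is decreasing, passing from $\Xi$ to $\Sigma^{-1}\Xi\Sigma$ enlarges no entry. Therefore

$$
\Sigma^{-1}[R_{11}\ R_{12}]=[J\ \ 0]+O(\sqrt d\,\tau),\qquad\|K^+\|\le\tfrac32\tau s. \tag{8}
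$$

It follows that the next value of $s$ is at most $2\sqrt d\,\tau s\le\sqrt\tau\,s$, and that all later scales are at most $2\tau s$. In particular, $D_r$ satisfies the hypothesis of Lemma 1(b).

**Conditioning.** Later stages leave the pivot entry of a finished row unchanged. They preserve the norm of its other entries up to $\varepsilon$ times its scale. By (8), the rows of $Y$ are within $O(\sqrt d\,\tau)$ of signed coordinate vectors with distinct indices. Thus

$$
\|YY^\top-I\|_F=O(d\tau)\le1/10 .
$$

Lemma 1(a) gives $\|L-I\|_F\le1/8$ for the computed $L$, and so $\|D_rLD_r^{-1}-I\|\le1/4$. Hence $(X,D)$ is a graded factor.

**Backward error.** Call a column *mixed* from the first stage at which it is long. Until then it has been transformed only on the left, so its norm is at most $1+\varepsilon$ times its original norm. Since $s$ decreases, every mixed column $j$ satisfies

$$
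\|Me_j\|\ge\tau^2s/2 \tag{9}
$$

for the current $s$.

A stage multiplies $R$ on both sides by exactly orthogonal matrices. It adds errors of three kinds:

- (i) in a previously finished row, of norm at most $\varepsilon$ times its scale;
- (ii) in the active rows of mixed columns, of norm at most $\varepsilon s$;
- (iii) in the active rows of an unmixed column $j$, of norm at most $\varepsilon\|Me_j\|$.

Move errors (ii) and (iii) back to the input, through the orthogonal matrices applied so far. Those applied on the right act only on mixed columns. An error (iii) therefore stays in its own column. An error (ii) stays within the mixed columns, where (9) bounds it by $2\varepsilon\tau^{-2}\|Me_j\|$ in each column. The factor $\tau^{-2}=O(d^2)$ is absorbed into $\varepsilon$.

Move errors (i) forward to the output. Later left transformations do not touch finished rows, and right transformations preserve row norms. Summing over at most $d$ stages gives

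$$
Q^\top M''Z=\begin{bmatrix}D_rY_0\\0\end{bmatrix},\qquad M''\approx M,\qquad Y_0=Y+O(\varepsilon),
$$

with $Z$ orthogonal.

The computed $L$ satisfies $LL^\top=Y_0Y_0^\top+O(\varepsilon)$. Let $X_*$ be the exact product $Q\operatorname{diag}(D_rLD_r^{-1},I)$. Lemma 1(b) gives

$$
X_*D^2X_*^\top=g_1M''M''^\top g_1^\top,\qquad g_1=I+O(\varepsilon).
$$

Since $X_*$ is well conditioned, the computed $X$ equals $g_2X_*$ with $g_2=I+O(\varepsilon)$. Take $M'=g_2g_1M''$.

**Cost.** A stage costs $O(kd^2)$, so it suffices to show that the values of $k$ sum to $O(d)$.

The $k\times k$ triangular block in step 2 has norm at most $2s$, and its determinant has modulus at least $(\tau^2s/2)^k$. At least $k/2$ of its singular values are therefore at least $\tau^4s/8$. Consequently, $K$ has at least $k/2$ singular values that are at least $\tau^4s/9$.

Up to orthogonal transformations, zero columns and an error $\varepsilon s$, a stage deletes $a$ rows of $K$. By interlacing, the $i$th singular value of $K^+$ is at least the $(i+a)$th of $K$, minus $\varepsilon s$.

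Suppose that this stage and the next nine finish fewer than $k/2$ rows in total. The remaining block then has norm at least $\tau^4s/10$. But $s$ shrinks by a factor $\sqrt\tau$ per stage, so that norm is at most $2\tau^5s$, a contradiction. Each finished row is counted for at most ten stages, and hence $\sum k\le20d$. ∎

### C. The Scalar Update

**Lemma 2 (Ordered update).** Let $\xi\sim\mathcal N(0,D^2)$ and $v\sim\mathcal N(0,1)$ be independent. Evaluate (4) exactly, and suppose $\alpha_n>0$. The covariance of $\xi$ given $f^\top\xi+hv$ is $W\check D^2W^\top$. Under the ordering (3), $\|W\|\le n$ and $\|W^{-1}\|\le n$.

*Proof.* First let $h>0$. We claim that

$$
(W^{-1})_{ik}=\sigma_i^2f_if_k/\alpha_i\qquad(i<k). \tag{10}
$$

Indeed, the $(i,k)$ entry of the product of this unit triangular matrix with $W$ is

$$
\sigma_i^2f_if_k\Big[\frac1{\alpha_i}-\frac1{\alpha_{k-1}}-\frac{\sum_{i<j<k}\sigma_j^2f_j^2}{\alpha_i\alpha_{k-1}}\Big]=0 .
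$$

Under (3), the off-diagonal entries of $W$ and $W^{-1}$ in row $i$ have modulus at most $\sigma_i^2f_i^2/\alpha_i\le1$. This proves the norm bounds.

Given $\nu=f^\top\xi+hv$ and $\xi_{i+1},\dots,\xi_n$, the variable $\xi_i$ has variance $\check\sigma_i^2$ and mean

$$
\frac{\sigma_i^2f_i}{\alpha_i}\Big(\nu-\sum_{k>i}f_k\xi_k\Big).
$$

By (10), the coordinates of $W^{-1}\xi$ are independent given $\nu$, with variances $\check\sigma_i^2$. This proves the covariance formula.

The conventions following (4) are the limits as $h\downarrow0$. The case $h=0$ follows by continuity, since $\alpha_n>0$. ∎

The ordering (3) ignores the variances. It makes $W$ well conditioned whatever their range.

**Proposition 2 (Stable scalar update).** Suppose that a floating-point scalar update maps $(m,X,D)$ to $(m^+,X^+,D^+)$, with computed innovation $\hat\nu$ and variance $\hat\alpha>0$. There are $b',h',z'$ and an affine map $\psi(x)=gx+e$ such that

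$$
\|b'-b\|\le\varepsilon\|b\|,\qquad|h'-h|\le\varepsilon h,\qquad|z'-z|\le\varepsilon(|z|+\|b\|\|m\|),
$$

$$
\|g-I\|\le\varepsilon,\qquad\|e\|\le\varepsilon(\|m\|+\|m^+\|),
$$

with the following property. If $x\sim\mathcal N(m,XD^2X^\top)$ and $b'^\top x+h'v=z'$ is observed, then the exact innovation is $\hat\nu$ and its variance is $\hat\alpha$. The posterior law of $\psi(x)$ is $\mathcal N\big(m^+,X^+(D^+)^2(X^+)^\top\big)$.

*Proof.* Let $f$ be the computed vector, and let $\alpha_n,W,\check D$ be the exact values of (4) for this $f$. Their computed values have entrywise relative error at most $\varepsilon$, because (4) involves no cancellation. Set

$$
\lambda=\sqrt{\hat\alpha/\alpha_n},\qquad b'=\lambda X^{-\top}f,\qquad h'=\lambda h,\qquad z'=\hat\nu+b'^\top m .
$$

Since $\lambda=1+O(\varepsilon)$ and $X$ is well conditioned, these satisfy the stated bounds. They give the stated innovation and variance. The posterior covariance does not depend on $\lambda$, so by Lemma 2 it is $XW\check D^2W^\top X^\top$.

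By Proposition 1, the computed graded factor represents the Gramian of $(XW+E)\check D$, for some $E$ with $\|E\|\le\varepsilon$. Put $g=I+E(XW)^{-1}$. Lemma 2 gives $\|g-I\|\le\varepsilon$, and $g$ transforms the exact posterior covariance into the computed one.

The exact posterior mean is $m^*=m+XD^2f\hat\nu/(\lambda\alpha_n)$. As $X$ is well conditioned,

$$
\|m^+-m^*\|\le\varepsilon(\|m\|+\|m^*-m\|),
$$

and hence $\|m^+-m^*\|\le\varepsilon(\|m\|+\|m^+\|)$. Take $e=m^+-gm^*$. ∎

### D. Application to the Whole Filter

Let $\mu_t$ be the largest norm among the $d_y+1$ means computed at step $t$. Rounding errors in the means have the natural scales

$$
\gamma_t=\|c_t\|+\|A_t\|\|m_{t-1}\|+\mu_t,\qquad\eta_t=\|y_t\|+\|B_t\|\mu_t .
$$

We measure a perturbation of the model by

$$
|\Delta\theta|=\max_{t,j}\Big\{\frac{\|\Delta A_t\|}{\|A_t\|},\frac{\|\Delta B_t\|}{\|B_t\|},\frac{\|\Delta G_te_j\|}{\|G_te_j\|},\frac{\|\Delta H_te_j\|}{\|H_te_j\|},\frac{\|\Delta c_t\|}{\gamma_t},\frac{\|\Delta y_t\|}{\eta_t}\Big\}, \tag{11}
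$$

with $0/0=0$ and $a/0=\infty$ for $a>0$.

**Theorem 1 (Backward stability).** For every floating-point model $\theta$ and every horizon $T$, the filter of Section II uses $O((1+d_y)d^3)$ operations per step. There is a single model $\theta'$ of the form (1), with the same dimensions and

$$
|\theta'-\theta|\le Cd^Cu,
$$

such that at every completed step $t$:

1. the exact filtering distribution of $\theta'$ is $\mathcal N(m_t,X_tD_t^2X_t^\top)$;
2. the exact log-likelihood increment of $\theta'$ is $\ell_t$.

The constant $C$ is absolute, and $A'_t,B'_t,G'_t,H'_t$ do not depend on the inputs $c$ or the observations $y$. If the filter stops at step $t$, then the innovation covariance of $\theta'$ at that step is singular, so $\theta'$ has no likelihood.

*Proof.* Suppose that $\theta'$ has been constructed up to time $t-1$. We define its coefficients at time $t$ and leave the earlier ones unchanged.

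*Prediction.* By Proposition 1, the factor computed in (2) represents the Gramian of $[(AX+E)D\ \ G^\circ]$, where $\|E\|\le\varepsilon\|A\|$ and $G^\circ\approx G$. Let $m^-$ be the computed predicted mean, and put

$$
A^\circ=A+EX^{-1},\qquad c^\circ=m^--A^\circ m_{t-1}.
$$

Then $\|A^\circ-A\|\le\varepsilon\|A\|$ and $\|c^\circ-c\|\le\varepsilon\gamma_t$. The computed prediction is the exact law, given the past observations, of

$$
x^{(0)}=A^\circ x_{t-1}+c^\circ+G^\circ w_t .
$$

*Update.* Apply Proposition 2 to each scalar update, obtaining $b'_j$, $h'_j=\lambda_jh_j$, $z'_j$ and $\psi_j$. We regard these as fixed coefficients. Define $x^{(j)}=\psi_j(x^{(j-1)})$. By induction on $j$, the $j$th computed posterior is the exact law of $x^{(j)}$ given the past and

$$
b_i'^\top x^{(i-1)}+h'_iv_i=z'_i,\qquad i\le j. \tag{12}
$$

Declare $x_t=x^{(d_y)}$ to be the state of the new model. Then $x_t=gx^{(0)}+e$, with $\|g-I\|\le\varepsilon$ and $\|e\|\le\varepsilon\mu_t$. This is a transition of the form (1), with

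$$
A'=gA^\circ,\qquad G'=gG^\circ,\qquad c'=gc^\circ+e .
$$

Likewise $x^{(j-1)}=\bar g_jx_t+\bar e_j$, where $\bar g_j$ and $\bar e_j$ satisfy the same bounds as $g$ and $e$. Let $\bar B$ have rows $b_j'^\top\bar g_j$, and let $\bar z$ have entries $z'_j-b_j'^\top\bar e_j$. With $\Lambda=\operatorname{diag}(\lambda_j)$, the equations (12) become

$$
\bar Bx_t+\Lambda D_Hv=\bar z .
$$

Proposition 1 gives $X_HD_H^2X_H^\top=H^\circ H^{\circ\top}$ with $H^\circ\approx H$. After multiplication by $X_H$, the last equation therefore has the law of an observation of the form (1), with

$$
B'=X_H\bar B,\qquad y'=X_H\bar z,\qquad H'=X_H\Lambda X_H^{-1}H^\circ .
$$

The solves for $\tilde B$ and $\tilde y$ have residuals at most $\varepsilon\|B\|$ and $\varepsilon\|y\|$, and $X_H$ is well conditioned. All six coefficients thus satisfy the required bounds.

The scalar innovations and their variances are exact. The change of variables $X_H$ contributes the determinant in (6), which proves the second claim. The perturbed matrices were defined from the covariance computations alone, and these use neither $c$ nor $y$.

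Finally, a computed $\alpha_n$ vanishes only if its exact value for the computed $f$ does. In that case, take $b'=X^{-\top}f$ and $h'=h=0$ for that observation. Leave the later observations unperturbed, with identity maps $\psi_j$. The same construction gives a scalar observation of zero conditional variance. ∎

**Remark 1.** The noises of $\theta'$ remain independent, and zero columns of $G_t$ and $H_t$ remain zero. Deterministic dynamics stay deterministic, and exact observations stay exact. Each noise source is perturbed relative to its own size, however small it is compared with the others. In general, $\theta'$ varies with time even if $\theta$ does not.

## IV. Derivatives and Working Precision

A computed likelihood is a value of the true likelihood at a nearby model. A difference of two computed likelihoods is therefore a true derivative.

**Corollary 1 (Backward stable directional derivative).** Let $\dot\theta$ be a floating-point direction in the matrices $A_t,B_t,G_t,H_t$, with $|\dot\theta|\le1$. Let $\rho\in[\sqrt u,2\sqrt u]$ be a power of two. Run the filter on $\theta$ and on $\mathrm{fl}(\theta+\rho\dot\theta)$, obtaining $\hat{\mathcal L}_0$ and $\hat{\mathcal L}_1$. In (11), use the larger $\gamma_t,\eta_t$ of the two runs.

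Suppose that $y_{1:T}$ has a nonsingular covariance under every model within $Cd^C\sqrt u$ of $\theta$. Then

$$
\frac{\hat{\mathcal L}_1-\hat{\mathcal L}_0}{\rho}=\big\langle\nabla\mathcal L(\theta^*),\dot\theta^*\big\rangle
$$

for some $\theta^*,\dot\theta^*$ with $|\theta^*-\theta|\le Cd^C\sqrt u$ and $|\dot\theta^*-\dot\theta|\le Cd^C\sqrt u$.

*Proof.* By Theorem 1 and the hypothesis, neither run stops. Moreover $\hat{\mathcal L}_i=\mathcal L(\theta'_i)$, where $|\theta'_0-\theta|\le\varepsilon$ and $|\theta'_1-\theta-\rho\dot\theta|\le\varepsilon$. Put $\dot\theta^*=(\theta'_1-\theta'_0)/\rho$. The likelihood is smooth on the segment from $\theta'_0$ to $\theta'_1$, and the mean value theorem supplies $\theta^*$. ∎

Two runs in doubled precision thus give a Jacobian-vector product with backward error at the original precision, for any rank and horizon. The hypothesis only asks that the likelihood be defined near $\theta$. It holds, for example, whenever every $H_t$ is diagonal and invertible.

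We next bound the forward error, in the spirit of smoothed analysis [20]. Let $\theta^\circ$ be any model whose likelihood is defined, and let $N=O(Td^2)$ be its number of scalar entries. Give each entry a scale $s_i$: the norm of its matrix for $A_t,B_t$, the norm of its column for $G_t,H_t$, and $1$ for $c_t,y_t$. For $0<\delta\le1$, draw

$$
\theta_i=\theta_i^\circ+\delta s_iz_i,\qquad z\text{ uniform on }[-1,1]^N .
$$

Run the filter on $\mathrm{fl}(\theta)$, and put $\Gamma=\max_t\{1,\gamma_t,\eta_t\}$. Let $q$ be the exact sum of squared standardized innovations under $\theta$.

**Corollary 2 (Logarithmic precision).** For $0<\omega<1$, the following holds with probability at least $1-\omega$. If $\zeta=Cd^Cu\,\Gamma N^3/(\delta\omega)$ is at most $1$, then the filter does not stop and

$$
|\hat{\mathcal L}-\mathcal L(\theta)|\le\zeta(1+q).
$$

*Proof.* Write (1) as one linear system in the states and noises, with right-hand side $(c,y)$. Each entry of $\theta$ occurs once in its augmented matrix. The state equations form a unit triangular block in the states. Eliminating this block leaves the Schur complement $[Z\ \ y-\bar y]$, where $\bar y$ is the mean of the observations and $\Sigma=ZZ^\top$ is their covariance.

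Let $p(z)$ and $\tilde p(z)$ be the vectors of maximal minors of $Z$ and of $[Z\ \ y-\bar y]$. Their entries are minors of the augmented matrix, so they are affine in each $z_i$ separately. By the Cauchy–Binet formula,

$$
\|p\|^2=\det\Sigma,\qquad\|\tilde p\|^2=(1+q)\det\Sigma,\qquad\mathcal L=\text{const}-\ln\|p\|-q/2. \tag{13}
$$

Since $p(0)\ne0$, we have $p(z)\neq0$ almost surely.

For vectors $a$ and $b\neq0$, we have $\|a+z_ib\|\ge\|b\|\,|z_i-z_*|$ with $z_*=-a^\top b/\|b\|^2$. Thus $\|b\|>\kappa\|a+z_ib\|$ has probability at most $1/\kappa$. Apply this to each coordinate $z_i$, and to the derivative tensors of $p$ and $\tilde p$ of orders $0,\dots,N-1$. With $\kappa=2N^2/\omega$, a union bound shows that, with probability at least $1-\omega$,

$$
\|\nabla^kp(z)\|_F\le(\kappa\sqrt N)^k\|p(z)\|\qquad\text{for all }k,
$$

and likewise for $\tilde p$. Taylor's formula then gives

$$
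\|p(z+\Delta)-p(z)\|\le\big(e^{\kappa N\|\Delta\|_\infty}-1\big)\|p(z)\|,
$$

and likewise for $\tilde p$.

The model of Theorem 1 corresponds to some $\Delta$ with $\|\Delta\|_\infty\le\varepsilon\Gamma/\delta$. For a suitable $C$, both $\|p\|$ and $\|\tilde p\|$ therefore change by a relative amount at most $\zeta/20$. In particular $p$ stays nonzero, so the filter does not stop. The bound follows from (13). ∎

Only $O(\log(Td\Gamma/(\delta\omega)))$ bits are lost. No stability, detectability or rank assumption is involved.

## V. Failure of Triangular Factors

Cholesky and UD filters store a covariance as $L\Lambda L^\top$, where $L$ is a floating-point matrix that is triangular in a fixed order, and $\Lambda$ is diagonal. This format alone rules out Theorem 1, however accurately the factors are computed.

Take a first step with $B_1=0$, $H_1=1$ and $G_1=G$. Every nearby model has filtering covariance $G'G'^\top$, with $G'$ columnwise close to $G$. We treat lower-triangular factors, since reversing the coordinates gives the upper-triangular case.

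**Theorem 2 (Lower bound).** For every $\beta>1/2$ there is a dimension $n$ such that, for all sufficiently small $u$, some floating-point matrix $G$ with $n$ rows has the following property. If

$$
\|(G'-G)e_j\|\le u^\beta\|Ge_j\|\quad\text{for all }j,
$$

then $G'G'^\top\ne L\Lambda L^\top$ for every lower-triangular floating-point $L$ and every real diagonal $\Lambda$.

*Proof.* We may assume $\beta<1$. Since $\beta>1-\beta$, we can choose $r\ge2$ and then $N>r+1$ such that

$$
\beta(r-1)(N-r-1)>(1-\beta)rN. \tag{14}
$$

Put $n=r+N$ and $\rho=u^\beta$. In this proof, constants may depend on $n$. Let $\kappa\in[C_2\rho,2C_2\rho]$ be a power of two, with $C_2$ large. For floating-point vectors $z_2,\dots,z_r\in[0,1]^N$ to be chosen, define

$$
g_1=\begin{bmatrix}\kappa\mathbf 1_r\\\mathbf 1_N\end{bmatrix},\qquad
g_j=\begin{bmatrix}e_{j-1}\\z_j\end{bmatrix}\quad(2\le j\le r),\qquad
G=[\,g_1\ \ \kappa g_2\ \cdots\ \kappa^{r-1}g_r\,].
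$$

Suppose that $P=G'G'^\top=L\Lambda L^\top$. The columns of $G'$ are $\kappa^{j-1}g'_j$, with $g'_j=g_j+O(\rho)$.

**The first $r$ columns of $L$ are nearly parallel.** For $j\le r$, the leading $j\times j$ block of $[g_1\cdots g_r]$ is $[\kappa\mathbf 1_j\ e_1\cdots e_{j-1}]$. Its inverse is $O(1/\kappa)$. For large $C_2$, the same holds with $g'_i$ in place of $g_i$. Thus $P$ has rank $r$, and its leading $r\times r$ block $L_{11}\Lambda_1L_{11}^\top$ is invertible.

Fix $j\le r$, and let $\xi$ be $L_{11}^{-\top}\Lambda_1^{-1}e_j$ padded with zeros. It is supported on the first $j$ coordinates, and the $j$th column of $L$ is

$$
l_j=P\xi=\sum_{i=1}^ra_ig'_i,\qquad a_i=\kappa^{2(i-1)}g_i'^\top\xi .
$$

In particular, $l_1,\dots,l_r$ form a basis of $\operatorname{span}(g'_1,\dots,g'_r)$.

Let $a=\max_{i\le j}|a_i|$. The bound on the inverse of the leading block gives $a>0$ and $\|\xi\|=O(\kappa^{-2j+1}a)$. Hence $a_i=O(\kappa a)$ for $i>j$. For $i<j$, the $i$th coordinate of $l_j$ vanishes, so

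$$
\kappa a_1+a_{i+1}+O(\rho a)=0 .
$$

All coefficients other than $a_1$ are therefore $O(\kappa a)$. For small $u$ we get $a=|a_1|$, and the last $N$ coordinates of $l_j$ equal $a_1(\mathbf 1_N+O(\kappa))$.

**Few subspaces have such a basis.** Multiply these $N$ coordinates by a signed power of two that brings $a_1$ into $[1,2)$. They become floating-point numbers that are at least $1/2$, and so are integer multiples of $u$. They therefore form a multiple of $\mathbf 1_N$ plus $uk_j$, where $k_j\in\mathbb Z^N$ and $\|k_j\|_\infty=O(\rho/u)$.

Consequently, $z_2,\dots,z_r$ all lie within $O(\rho)$ of

$$
\operatorname{span}(\mathbf 1_N,k_1,\dots,k_r).
$$

This subspace has dimension at most $r+1$. It belongs to a family of $O((\rho/u)^{rN})$ subspaces that does not depend on the $z_j$.

Now choose the $z_j$ by rounding independent uniform points of $[0,1]^N$. Rounding moves them by $O(u)=O(\rho)$. The probability that they all lie within $O(\rho)$ of some member of the family is

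$$
O\big((\rho/u)^{rN}\rho^{(r-1)(N-r-1)}\big).
$$

By (14), this tends to zero with $u$. Any choice outside this event proves the theorem. ∎

**Remark 2.** The error affects the support of the Gaussian. The same count shows that the column space of the correctly rounded Cholesky factor of $GG^\top$ misses some $g_j$ by at least $u^\beta$. Yet $[g_1\cdots g_r]$ is well conditioned, so the data determine this space to within $O(u)$. The theorem does not cover factors stored with an adaptive permutation.

**Remark 3.** Storing the covariance itself is worse. Let $G$ have columns $(1,1)^\top$ and $\frac u4(1,-1)^\top$, and perturb each by a relative amount at most $1/10$. The Gramian has all entries at least $1/2$, and its determinant lies strictly between $0$ and $u^2$. A floating-point matrix with such entries has determinant in $u^2\mathbb Z$. The backward error is thus at least $1/10$, however high the precision.

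## VI. Conclusion

A Kalman filter can be implemented so that its floating-point output is the exact output of one nearby model, with a perturbation bound independent of horizon, rank and conditioning. The proof matches Gramians and absorbs the remaining errors into changes of state coordinates. Unpivoted triangular factors cannot give this guarantee, while graded factors give it with a polynomial constant.

We have not optimized that polynomial or tested an implementation. The worst-case cost exceeds that of an array filter by a factor of order $d_y$, because we compress after each scalar observation. Corollary 1 treats one direction at a time and uses doubled precision. Whether the same guarantee holds for reverse-mode gradients in working precision, for smoothing, or for parallel-in-time filters remains open.
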